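# Uniform Length Bounds and Worst-Case Rates of Majorization Minimization for Robust Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin, Xu and Zha solved $L_1$-norm matrix factorization with missing data by a Majorization Minimization algorithm, RMF-MM, and proved that its accumulation points are stationary. Later theory gives either finite length of the iterates, with constants that depend on the data in an unknown way, or an $O(\varepsilon^{-2})$ iteration bound. In this paper, we bound the length by $\sqrt{H_0}$, where $H_0$ is the initial objective value, times a constant independent of the measured values. This yields an $O(\varepsilon^{-1})$ iteration bound for all data of a given size, even with inexactly solved subproblems. At fixed rank, the constant is exponential in the smaller matrix dimension and polynomial in the larger one. We also show that exponential growth is unavoidable. For sparse square problems of order $m$ and fixed rank at least three, the worst case of the smallest step in $K$ iterations is $\sqrt{H_0}\min\{K^{-1/2},2^{\Theta(m)}/K\}$, up to a polynomial in $m$.

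**Index Terms**—Matrix factorization, majorization minimization, iteration complexity, semi-algebraic geometry

## 1 INTRODUCTION

Structure from motion [2] and related vision problems require a low rank fit to a matrix whose entries are partly missing and partly corrupted. A standard robust model [3], [4] is

$$\min_{U,V} H(U,V)=\|W\odot(M-UV^T)\|_1+\frac\lambda2\|U\|_F^2+\frac\lambda2\|V\|_F^2. \tag{1}$$

Here $M\in\mathbb R^{m\times n}$, $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{n\times r}$, $\lambda>0$, and $W$ is a binary mask with $\#W$ nonzero entries. By transposition we assume $m\le n$. We write $N=m+n$.

Lin et al. [1] proposed RMF-MM for (1). With no assumption on the data, they proved that the squared steps are summable and that every accumulation point is stationary. We ask how far the iterates can travel and how long they can take. Our contributions are the following.

- (a) The steps themselves have sum at most $A\sqrt{2H_0}$, where
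$$A=\min\left\{\kappa^{1/2}\,2^{C(Nr+\#W)},\ \ \kappa^{3/2}N^{Cmr^2}\right\}. \tag{2}$$
Here $C$ is an absolute constant, $\kappa=1+\omega/\lambda$, and $\omega$ is the largest proximal weight. No genericity, sharpness or closeness to a solution is assumed.

- (b) An $\varepsilon$-stationary iterate is reached within $\min\{\varepsilon^{-2},A\varepsilon^{-1}\}$ iterations. Up to constant factors, (a) and (b) persist when each subproblem attains only a fixed fraction of its optimal decrease.

- (c) Both regimes occur, for every $r\ge3$ and $\lambda\le1/2$. At any sufficiently large fixed size the exponent of $\varepsilon^{-1}$ is optimal, and $A$ must grow exponentially with $m$.

## 2 RELATED WORK

RMF-MM is a prox-linear method for a composite function [5]. Yao and Kwok [6] extended it to nonconvex losses. The global guarantees available for such methods are of two kinds.

The first kind uses the Kurdyka–Łojasiewicz (KL) inequality. Following Bolte and Pauwels [7], Pauwels [8] proved that bounded prox-linear sequences for tame problems have finite length. Convergence of the whole RMF-MM sequence is therefore known. Tao et al. [9] treated inexact subproblems and matrix completion with outliers. Lewis and Tian [10] studied complexity under the KL property. For the smooth gradient method, Josz [11] obtained an $o(1/k)$ rate and length bounds uniform over bounded sets of initial points. These arguments fix the objective, and their constants come from its desingularizing function. They give no bound uniform in $M$. Sharpness and explicit KL exponents are available near solutions of structured instances [12], [13], [14].

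The second kind sums the sufficient decrease inequality. It gives the $O(\varepsilon^{-2})$ bounds of Cartis et al. [15] and of Drusvyatskiy and Paquette [16]. As far as we know, these are the best previous bounds for RMF-MM that are uniform in the data.

The closest work to our upper bound is that of D'Acunto and Kurdyka [17]. They bounded the length of continuous gradient trajectories, uniformly over definable families and explicitly for polynomials. Their method is comparison with the *talweg*, the curve of points of least gradient on each level set. See also Bolte et al. [18]. Our Lemma 1 is a version of their argument. We add a comparison for discrete steps of any size, and a reduction of the nonsmooth problem (1) to its smaller factor.

For lower bounds, Carmon et al. [19] showed that $\varepsilon^{-2}$ is optimal over general smooth functions, but their instances are not of the form (1). Our construction takes the idea of repeated doubling from Nesterov's Chebyshev–Rosenbrock functions [20], [21]. Computing with geometric constraints goes back to von Staudt and Kempe; see [22].

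## 3 PROBLEM FORMULATION

### 3.1 Optimization with RMF-MM

Stack the factors as $Z=(U;V)$ and the increments as $\Delta=(\Delta U;\Delta V)$. The rows of $U,V$ are $u_i,v_j$. Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants whose values may change.

Let $\Lambda$ be a positive diagonal $N\times N$ matrix such that $\Lambda_{ii}^2\ge\deg_i$, the number of observations in the corresponding row or column of $M$. The choice in [1] is $\Lambda_{ii}=\sqrt{\deg_i}+\epsilon$ with $\epsilon>0$. Put $\|\Delta\|_\Lambda=\|\Lambda\Delta\|$ and $\omega=\max_i\Lambda_{ii}^2$. Define

$$J_Z(\Delta)=\|W\odot(M-UV^T-\Delta UV^T-U\Delta V^T)\|_1+\tfrac\lambda2\|Z+\Delta\|^2,$$

$$F_Z(\Delta)=J_Z(\Delta)+\tfrac12\|\Delta\|_\Lambda^2 .$$

The triangle and Cauchy–Schwarz inequalities give

$$|H(Z+\Delta)-J_Z(\Delta)|\le\sum_{i,j}W_{ij}|\Delta u_i\cdot\Delta v_j|\le\min\left\{\tfrac12\|\Delta\|_\Lambda^2,\ \omega\|\Delta U\|\|\Delta V\|\right\}. \tag{3}$$

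Thus the strongly convex function $F_Z$ majorizes $H(Z+\cdot)$. Define the *model gap*

$$G(Z)=H(Z)-\min F_Z\in[0,H(Z)].$$

For a fixed $\theta\in(0,1]$, we consider any sequence with

$$Z_{k+1}=Z_k+\Delta_k,\qquad F_{Z_k}(\Delta_k)\le H(Z_k)-\theta G(Z_k). \tag{4}$$

The case $\theta=1$ is exact RMF-MM. For $\theta<1$, condition (4) can be certified with a dual lower bound on $\min F_{Z_k}$. We write $H_k=H(Z_k)$ and $G_k=G(Z_k)$.

### 3.2 Properties of the Model Gap

As in [1], a point is *stationary* if all directional derivatives $H'(Z;D)$ are nonnegative. Part (d) below is a standard proximal point argument (cf. [16]). It shows that $\sqrt G$ measures stationarity.

**Proposition 1.** *Fix $Z$ and write $G=G(Z)$.*

*(a) $H(Z+\Delta)\ge H(Z)-G-\|\Delta\|_\Lambda^2$ for all $\Delta$.*

*(b) $H(Z+\Delta)\ge H(Z)-2\kappa G-(\omega^2/\lambda)\|\Delta U\|^2$ for all $\Delta$.*

*(c) Under (4), $\|\Delta_k\|_\Lambda^2\le8G_k$ and $\theta G_k\le H_k-H_{k+1}\le9G_k$. If $\theta=1$, then $\|\Delta_k\|_\Lambda^2\le2G_k$.*

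*(d) There is $\hat Z$ with $\|\hat Z-Z\|_\Lambda\le\sqrt G$ and $H'(\hat Z;D)\ge-4\sqrt G\,\|D\|_\Lambda$ for all $D$.*

**Proof.** By (3), $H(Z+\Delta)\ge F_Z(\Delta)-\|\Delta\|_\Lambda^2$, which proves (a).

The function $J_Z$ is $\lambda$-strongly convex. So for $0<\tau\le1$,

$$H(Z)-G-\tfrac{\omega\tau^2}2\|\Delta\|^2\le J_Z(\tau\Delta)\le(1-\tau)H(Z)+\tau J_Z(\Delta)-\tfrac{\lambda\tau(1-\tau)}2\|\Delta\|^2 .$$

Taking $\tau=1/(2\kappa)$ gives $J_Z(\Delta)\ge H(Z)-2\kappa G+\frac\lambda4\|\Delta\|^2$. Part (b) follows from (3) and
$$\omega\|\Delta U\|\|\Delta V\|\le\tfrac{\omega^2}{\lambda}\|\Delta U\|^2+\tfrac\lambda4\|\Delta V\|^2.$$

By strong convexity, every $\Delta$ with $F_Z(\Delta)\le H(Z)$, including $\Delta=0$, is within $\Lambda$-distance $\sqrt{2G}$ of the minimizer of $F_Z$. This gives the step bounds in (c). The bounds on the decrease follow from (4) and (a).

For (d), let $\Delta$ minimize $H(Z+\Delta)+2\|\Delta\|_\Lambda^2$. The minimum is at most $H(Z)$, so (a) gives $\|\Delta\|_\Lambda^2\le G$. First-order optimality at $\hat Z=Z+\Delta$ gives the rest. $\square$

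## 4 MEASURING THE NEARLY CRITICAL VALUES

A short step can occur only near a level at which the slope is small somewhere. We show that such levels have small measure and form few intervals.

### 4.1 Sketch of the Semi-Algebraic Tools

A set has *complexity at most $Q$*, where $Q\ge2$, if it is a Boolean combination of sign conditions on at most $Q$ real polynomials of degree at most $Q$. Such a subset of $\mathbb R$ has at most $Q^C$ connected components.

We use the following published facts. In (F1)–(F3) there are $s$ polynomials of degree at most $D$, where $D\ge2$. None of the bounds depends on the coefficients.

- **(F1)** A formula with at most four free variables and one block of $p$ existential quantifiers defines a set of complexity at most $(sD)^{Cp}$ [23, Thm. 14.16].
- **(F2)** A first-order formula whose total number of variables is bounded by an absolute constant defines a set of complexity at most $(sD)^C$ [23, Thm. 14.16].
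- **(F3)** On $\mathbb R^p$, the polynomials realize at most $(sD)^{Cp}$ sign vectors [23, Ch. 7].
- **(F4)** Outside a finite set, a semi-algebraic function on an interval is differentiable, and is locally constant or locally strictly monotone [24].
- **(F5)** For a real matrix $B$, the set of sign vectors of $By$, as $y$ varies, is determined by the signs of the minors of $B$ [25, Chs. 1, 3].

### 4.2 Summation along the Talweg

Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin.

**Definition 1.** A semi-algebraic $C^1$ function $f:\mathbb R^p\to\mathbb R$ is *$Q$-simple* if, for all $R>0$ and $\ell,\ell'\in\mathbb R^p$, the image of $\mathbb B_R$ under
$$x\mapsto\big(f(x),\ \|\nabla f(x)\|^2,\ \ell\cdot x,\ \ell'\cdot x\big) \tag{5}$$
has complexity at most $Q$.

**Lemma 1.** *Let $f$ be $Q$-simple. For $t\in I=f(\mathbb B_R)$, put*
$$s(t)=\min\{\|\nabla f(x)\|:x\in\mathbb B_R,\ f(x)=t\}.$$
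*There is $q\le Q^C$ such that every set $E_\tau=\{t\in I:s(t)\le\tau\}$ has at most $q$ components, and*
$$\int_I\frac{dt}{s(t)}\le2pRq. \tag{6}$$

**Proof.** The set $E_\tau$ is definable from the image (5) with boundedly many variables. So the first claim follows from (F2).

Let $X(t)$ be the compact set of points attaining $s(t)$. The concave function $\ell\mapsto\min_{x\in X(t)}\ell\cdot x$ is differentiable almost everywhere, and the minimizer is unique wherever it is differentiable. The set of pairs $(t,\ell)$ with several minimizers is semi-algebraic. By Fubini's theorem, we can fix $\ell$ such that the minimizer $\gamma(t)$ is unique for almost all $t$, and hence for all but finitely many $t$.

Take $\ell'$ to be the $i$th coordinate vector. Among the points of the image (5) with first coordinate $t$, choose the lexicographically least. Its last coordinate defines a function $I\to[-R,R]$ that agrees with $\gamma_i$ outside a finite set.

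By (F4), there are finitely many points near which this function is neither constant nor strictly monotone. They are definable from (5) with boundedly many variables, so by (F2) there are at most $Q^C$ of them. The function is monotone between consecutive such points. Hence $\int_I|\gamma_i'|\le2Rq$ for a suitable $q\le Q^C$.

Differentiating $f(\gamma(t))=t$ gives $1\le s(t)\|\gamma'(t)\|$ almost everywhere. Summing the bounds over $i$ proves (6). $\square$

We now pass to discrete sequences.

**Proposition 2.** *Let $f$ be $Q$-simple on $\mathbb R^p$, with $f(x)\ge\frac\lambda2\|x\|^2$. Let $\beta\ge1$ and $\rho>0$. Suppose that, for $0\le k<K$,*
$$0<\delta_k\le\sqrt{h_0},\qquad h_k-h_{k+1}\ge\theta\delta_k^2,$$
*and that there are points $\bar x_k$ with*
$$f(\bar x_k)\le h_k,\qquad f(x)\ge h_k-\beta\delta_k^2-\rho\|x-\bar x_k\|^2\quad\text{for all }x. \tag{7}$$
*Then*
$$\sum_{k<K}\delta_k\le\theta^{-1}pQ^C\left(\sqrt{\rho\beta/\lambda}+\beta\right)\sqrt{h_0}.$$

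**Proof.** Put $R=\sqrt{2h_0/\lambda}$ and $\alpha=4\sqrt{\rho\beta}$. Let $x_k$ minimize $f(x)+2\rho\|x-\bar x_k\|^2$. The minimum is at most $h_k$, so (7) gives $\rho\|x_k-\bar x_k\|^2\le\beta\delta_k^2$. Consequently,

$$x_k\in\mathbb B_R,\qquad\|\nabla f(x_k)\|\le\alpha\delta_k,\qquad0\le h_k-f(x_k)\le2\beta\delta_k^2. \tag{8}$$

Let $\tau$ range over $2^{-j}\sqrt{h_0}$, $j\ge0$. Let $n_\tau$ count the indices with $\tau/2<\delta_k\le\tau$. The values $h_k$ at these indices are at least $\theta\tau^2/4$ apart. By (8), they lie in $E_{\alpha\tau}+[0,2\beta\tau^2]$. Counting over the at most $q$ components of $E_{\alpha\tau}$ gives

$$n_\tau\le\frac{4|E_{\alpha\tau}|}{\theta\tau^2}+\frac{9\beta q}{\theta},$$

where $|\cdot|$ is Lebesgue measure. Moreover,

$$\sum_\tau\frac{|E_{\alpha\tau}|}{\tau}=\int_I\ \sum_{\tau\ge s(t)/\alpha}\frac1\tau\,dt\le2\alpha\int_I\frac{dt}{s(t)}\le4\alpha pRq.$$

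Therefore $\sum_k\delta_k\le\sum_\tau\tau n_\tau\le\theta^{-1}q\,(16\alpha pR+18\beta\sqrt{h_0})$, which is the claimed bound. $\square$

## 5 CONVERGENCE ANALYSIS

We apply Proposition 2 to two smoothings of $H$, which are used only in the analysis. Let $\mathcal Y=\{Y:|Y_{ij}|\le W_{ij}\}$. For $\mu>0$, define

$$H^\mu(Z)=\tfrac\lambda2\|Z\|^2+\max_{Y\in\mathcal Y}\left\{\langle Y,M-UV^T\rangle-\tfrac\mu2\|Y\|^2\right\}. \tag{9}$$

Then

$$H^\mu(Z)\ge\tfrac\lambda2\|Z\|^2,\qquad 0\le H-H^\mu\le\tfrac\mu2\#W. \tag{10}$$

By the minimax theorem, $\Phi^\mu(U)=\min_VH^\mu(U,V)$ equals

$$\Phi^\mu(U)=\tfrac\lambda2\|U\|^2+\max_{Y\in\mathcal Y}\left\{\langle Y,M\rangle-\tfrac1{2\lambda}\|Y^TU\|^2-\tfrac\mu2\|Y\|^2\right\}. \tag{11}$$

Both maximizers are unique. So both functions are $C^1$, with gradients $(\lambda U-YV;\ \lambda V-Y^TU)$ and $\lambda U-YY^TU/\lambda$, respectively. Both are semi-algebraic.

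**Proposition 3.** *For all $M$, $\lambda$ and $\mu$, the function $H^\mu$ is $2^{C(Nr+\#W)}$-simple and the function $\Phi^\mu$ is $N^{Cmr^2}$-simple.*

**Proof.** An observed entry $Y_{ij}$ is optimal in (9) exactly when there are real numbers $\zeta_1,\zeta_2,\zeta_3$ with

$$M_{ij}-u_i\cdot v_j-\mu Y_{ij}=\zeta_1^2-\zeta_2^2,\qquad\zeta_1(1-Y_{ij})=\zeta_2(1+Y_{ij})=0,\qquad Y_{ij}^2+\zeta_3^2=1.$$

Membership in the ball needs one more slack variable. The coordinates in (5) are polynomials of degree at most four in $(Z,Y)$. Summing squares, we describe the image by one equation of degree at most eight, with $Nr+4\#W+1$ existential variables. Now (F1) proves the first claim.

For the second claim, note that (11) separates over the columns of $Y$. The *pattern* of a column records which of its observed entries equal $1$, equal $-1$, or lie strictly between. We show that few combinations of patterns are needed.

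At the saddle point, an observed $Y_{ij}$ is the projection of $(M_{ij}-u_i\cdot v_j)/\mu$ onto $[-1,1]$. So the pattern of column $j$ is determined by the signs, at $v=v_j$, of at most $2m$ affine functions
$$v\mapsto M_{ij}\pm\mu-u_i\cdot v,\qquad v\in\mathbb R^r.$$
For fixed $U$, these realize at most $N^{Cr}$ sign vectors, by (F3).

Adjoin the constant function $1$ and form the coefficient matrix, which has $r+1$ columns. By (F5), the signs of its minors determine the list of realized sign vectors. Over all $j$ there are at most $N^{Cr}$ minors, each of degree at most $r$ in $U$. By (F3), their signs partition $\mathbb R^{m\times r}$ into at most $N^{Cmr^2}$ classes. Within one class, each column has a fixed list of at most $N^{Cr}$ candidate patterns.

Fix a candidate pattern, with set $S$ of free entries. Setting the gradient in these entries to zero gives a linear system with positive definite matrix $U_SU_S^T/\lambda+\mu I$. By Cramer's rule, its solution is rational in $U$, of degree at most $2m$ and with positive denominator. By the KKT conditions, this solution is the maximizer exactly when at most $2m$ polynomial inequalities of degree at most $2m+2$ hold.

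Within one class, these tests involve at most $N^{Cr}$ polynomials over all columns and candidates. By (F3), they have at most $N^{Cmr^2}$ joint outcomes. For each outcome, select one valid candidate in each column.

We conclude that $\mathbb R^{m\times r}$ is covered by the validity regions of at most $N^{Cmr^2}$ patterns of the whole matrix $Y$. Each region is defined by at most $2mn$ inequalities of degree at most $2m+2$. On it, $\Phi^\mu$ and $\|\nabla\Phi^\mu\|^2$ are rational of degree at most $Cmn$, with positive denominators. By (F1), the region's contribution to the image (5) has complexity at most $N^{Cmr}$. Taking the union proves the claim. $\square$

We can now prove the main result.

**Theorem 1.** *For every instance of (1), every $Z_0$ and every sequence satisfying (4),*
$$\sum_{k=0}^\infty\sqrt{G_k}\le\frac A\theta\sqrt{H_0},$$
*where $A$ is given by (2).*

**Proof.** If some $G_k$ vanishes, the sequence is constant from that index on, by Proposition 1(c). So it suffices to bound a finite sum in which $G_0,\dots,G_{K-1}$ are positive.

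Choose $\mu>0$ with $\mu\#W/2\le\min_{k<K}G_k$. Put $h_k=H_k$ and $\delta_k=\sqrt{G_k}$. Then $\delta_k\le\sqrt{h_0}$ and $h_k-h_{k+1}\ge\theta\delta_k^2$.

First take $f=H^\mu$ and $\bar x_k=Z_k$. By (10) and Proposition 1(a), condition (7) holds with $\beta=2$ and $\rho=\omega$. Here $p=Nr$ and $\sqrt{\rho\beta/\lambda}+\beta\le4\kappa^{1/2}$.

Next take $f=\Phi^\mu$ and $\bar x_k=U_k$. The lower bound in Proposition 1(b) does not involve $\Delta V$, so it survives minimization over $V$. Together with (10), it gives (7) with $\beta=3\kappa$ and $\rho=\omega^2/\lambda$. Here $p=mr$ and $\sqrt{\rho\beta/\lambda}+\beta\le5\kappa^{3/2}$.

Propositions 2 and 3 now give the two bounds in (2). Neither depends on $\mu$ or $K$. $\square$

**Definition 2.** The iterate $Z_k$ is *$\varepsilon$-stationary* if $G_k\le\varepsilon^2H_0$.

This notion is unchanged when $M$ is multiplied by $t^2$ and the iterates by $t$.

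**Theorem 2.** *Every sequence satisfying (4) has the following properties.*

*(a) It converges to a stationary point of (1), and*
$$\sum_{k=0}^\infty\|Z_{k+1}-Z_k\|_\Lambda\le\theta^{-1}A\sqrt{8H_0}.$$
*For exact RMF-MM the sum is at most $A\sqrt{2H_0}$.*

*(b) At most $\theta^{-1}\min\{\varepsilon^{-2},A\varepsilon^{-1}\}$ of its iterates fail to be $\varepsilon$-stationary.*

*(c) For any $\eta>0$, at most $3\theta^{-1}A\sqrt{H_0/\eta}$ iterations decrease $H$ by $\eta$ or more.*

*(d) For exact RMF-MM and every $K\ge1$,*
$$\min_{k<K}\|Z_{k+1}-Z_k\|_\Lambda\le\sqrt{2H_0}\,\min\left\{\frac1{\sqrt K},\frac AK\right\}. \tag{12}$$

**Proof.** The length bounds follow from Theorem 1 and Proposition 1(c). Hence $Z_k$ converges to some $Z^*$, and $G_k\to0$. Passing to the limit in $F_{Z_k}(\Delta)\ge H_k-G_k$, for each fixed $\Delta$, gives $G(Z^*)=0$. By Proposition 1(d), $Z^*$ is stationary.

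Parts (b)–(d) follow from Theorem 1, Proposition 1(c) and the telescoping bound $\sum_kG_k\le H_0/\theta$. $\square$

Part (c) applies to stopping when the decrease falls below a threshold $\eta$. Monotonicity alone gives the bound $H_0/\eta$ for that rule.

## 6 WORST-CASE RESULTS

We now show that both terms in (12) are needed. The instance is a chain of gears, each turning twice as fast as the one before. A weak force drives the first gear.

### 6.1 Arithmetic with Inner Products

We use graphs whose vertices are vectors in $\mathbb R^3$. An edge prescribes an inner product, and a loop prescribes a squared norm. The prescribed numbers are called *targets*. Three *anchors* $e_1,e_2,e_3$ carry loops and mutual edges with targets $e_i\cdot e_j=\delta_{ij}$. For now they are the standard basis.

To *append* a vertex $w$, join it to two earlier vertices $v,v'$, its parents, and give it a loop with target $B$. Let $w_0$ be the least-norm solution of the two edge equations. We place

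$$w=w_0+\sqrt{B-\|w_0\|^2}\ \frac{v\times v'}{\|v\times v'\|}. \tag{13}$$

This is a smooth function of the parents and targets on the open set where $v\times v'\ne0$ and $B>\|w_0\|^2$. There the three equations have exactly two solutions, and exchanging the parents selects the other one.

Suppose some input vertices of constant norm depend continuously on a parameter in a compact connected set. All targets are constants, and we allow only appendings that remain in the above open set for every parameter value. A positive function $X$ of the parameter is *stored* if some vertex lies in a fixed coordinate plane, has two nonzero coordinates, and one of them has square $X$.

**Lemma 2.** *Let $X>0$ be obtained from stored functions and real constants by addition, subtraction, multiplication and division by nonvanishing functions. Let $\{i,j,k\}=\{1,2,3\}$ and $B>\max X$. Finitely many appendings produce the vertex*
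$$\sqrt X\,e_i+\sqrt{B-X}\,e_j, \tag{14}$$
*joined to $e_k$ by an edge with target $0$.*

**Proof.** First let $X$ itself be stored by $v$, on axis $i$ in the plane $(i,j)$. There are two moves.

1. Use parents $e_k,v$, targets $0,0$, and the squared norm of $v$. This rotates $v$ by a right angle and moves $X$ to axis $j$.
2. Use parents $e_j,v$, targets $0,\pm\sqrt t$ with $t>0$, and any $B>\max(t/X)$. A suitable sign and order of parents give $\sqrt{t/X}\,e_i+\sqrt{B-t/X}\,e_k$.

Alternate these moves with $t=1$. Six moves visit all six ordered pairs of axes and return to the initial pair with $X$ replaced by $1/X$. So both $X$ and $1/X$ can be stored in every position. A final move of type 2 gives (14).

The moves also store $t/X$ and $B-X$. Composing them stores every positive nonconstant affine function of $X$. Positive constants are stored by using two anchors as parents.

Now let $S,T$ be stored. Storing $1/(1+S)$ and $1/(1+T)$ with $B=1$ gives vertices parallel to $e_1+\sqrt S e_3$ and $e_2+\sqrt Te_3$. Append a unit vertex orthogonal to both. It is parallel to $\sqrt Se_1+\sqrt Te_2-e_3$. Append a unit vertex orthogonal to this one and to $e_3$. It is parallel to $\sqrt Te_1-\sqrt Se_2$, so it stores $T/(S+T)$.

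From this we obtain, in turn, $1+S/T$, $S/T$, $ST=S/(1/T)$ and $S+T=T(1+S/T)$. An intermediate function of arbitrary sign is represented by adding a large constant. This representation is closed under linear combinations and reciprocals of nonvanishing functions. It is closed under products because $XY=(X+t)(Y+t)-tX-tY-t^2$. $\square$

### 6.2 The Instance

A *register* for $z\in\mathbb C$ is a pair of vertices $y,y'$ of the form (14), with $(i,j)=(1,2)$ and $B=4$, storing $2+\operatorname{Re}z$ and $2+\operatorname{Im}z$. In any configuration, its *reading* is
$$\big((y\cdot e_1)^2-2\big)+\mathrm i\big((y'\cdot e_1)^2-2\big).$$

Fix an integer $d\ge1$ and a small $\eta>0$. Besides the anchors, the graph has the following parts.

*Crank.* A vertex $b$ has targets $b\cdot e_3=0$ and $\|b\|^2=1/16$. Its nominal position is $(x,\sqrt{1/16-x^2},0)$ for $x\in[0.05,0.22]$. It stores $x^2$.

*Head.* By Lemma 2, we append a register for
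$$z_0=\frac{1+\mathrm i\sigma}{1-\mathrm i\sigma},\qquad\sigma=\frac{x^2-0.01}{0.03}.$$
As $x$ goes from $0.1$ to $0.2$, $z_0$ makes a quarter turn along the unit circle, starting at $1$.

*Gears.* By Lemma 2, one fixed graph converts a register for $z$, with $0.9\le|z|\le1.1$, into a register for
$$g(z)=z^2(2-|z|^2).$$
We chain $d$ copies and call their output readings $z_1,\dots,z_d$. Note that $1-|g(z)|=(1-|z|^2)^2$. On the unit circle, $g$ doubles angles and has zero radial derivative, so its real derivative has operator norm $2$.

*Drive.* A vertex $a$, which has no loop, has targets $a\cdot e_1=\eta$ and $a\cdot e_2=a\cdot e_3=0$. The *driving edge* joins $a$ to $b$ and has target $\eta$.

The graph has $\nu\le C_0d$ vertices, with $C_0$ absolute, and $O(d)$ edges. Let $W$ be its symmetric adjacency matrix, including loops, and let $M$ hold the targets. Let the rows of $U_0=V_0$ be the nominal positions at $x=0.1$.

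### 6.3 Number of Iterations

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge m\ge C$, $r\ge3$, $0<\lambda\le1/2$ and $K\ge1$. There exist $M$, a mask with $\#W\le Cm$, and $Z_0$ with $H_0>0$ such that exact RMF-MM, with the weights of [1] and $0<\epsilon\le1$, satisfies*
$$\min_{k<K}\|Z_{k+1}-Z_k\|_\Lambda\ge\frac{c\sqrt{H_0}}{m^{5/2}}\min\left\{\frac1{\sqrt K},\frac{2^{cm}}K\right\}. \tag{15}$$

**Proof.** Use the above instance with $C_0d\le m$ and $\eta\le\eta_0/d$, where $\eta_0$ is a small absolute constant. Pad $M$ with unobserved entries and the factors with zeros. The padded increments enter the surrogate only through squared norms, so they stay zero and can be ignored.

When $U=V$, the surrogate is invariant under exchanging $\Delta U$ and $\Delta V$. Its minimizer is unique, so $U_k=V_k$ for all $k$. Join the $U_k$ by a polygonal path. Since the surrogate is a convex majorant, $H(U,U)\le H_0$ along the whole path.

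*Step 1: the residuals stay small.* Let $\pi_{ij}=u_i\cdot u_j-M_{ij}$, and put

$$P=\sum_{\text{nondriving edges}}|\pi_{ij}|+\frac12\sum_{\text{loops}}\big(|\pi_{ii}|+\lambda\pi_{ii}\big).$$

Then

$$h(U):=\frac12\Big(H(U,U)-\lambda\sum_{\text{loops}}M_{ii}\Big)=|\eta-a\cdot b|+P+\frac\lambda2\|a\|^2 .$$

Along the path, $h\le h(U_0)=0.9\eta+\lambda\eta^2/2\le\eta$. Since $\lambda\le1/2$, every nondriving residual has absolute value at most $4\eta$. In particular, the Gram matrix $\Gamma$ of the anchors is $I+O(\eta)$.

Write $b=xe_1+x_2e_2+x_3e_3$ in the current anchors. For small $\eta_0$, all three coefficients have absolute value at most $0.3$. The three edges from $a$ to the anchors then give $|a\cdot b-\eta x|\le P/2$. Hence $h\ge\eta(1-x)+P/2$, and so

$$x\ge0.1-\eta/4,\qquad P\le2\eta x,\qquad h\ge0.7\eta,\qquad\eta-a\cdot b\ge0.4\eta. \tag{16}$$

The weights of the graph's vertices are at least $1$. So Proposition 1(c) gives $2\|\Delta U_k\|^2\le4\big(h(U_k)-h(U_{k+1})\big)$, and

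$$\sum_k\|\Delta U_k\|^2\le0.6\eta. \tag{17}$$

*Step 2: the gears stay engaged.* Consider the path up to the first time $T$ at which $x=0.2$, or the whole path if there is no such time. By continuity the anchors remain positively oriented. After a rotation, their matrix is $\Gamma^{1/2}$, a smooth function of their residuals.

The crank is a smooth function of $x$, $\Gamma$ and its own two nondriving residuals. Each appended vertex is given by (13), with the targets shifted by its residuals. Indeed, while its parents are close to nominal positions, the two solutions remain distinct, and a continuous path cannot switch between them. Near its nominal position, a register is likewise a smooth function of its reading, of $\Gamma$, and of the residuals of its loops and its edges to $e_3$.

The head and the gear are fixed finite graphs. By compactness, their vertices are smooth functions of the input ($x$ or $z$) and of boundedly many residuals $\pi$. These functions have bounded first and second derivatives in a fixed neighborhood of the nominal data. In particular, $z_0$ is within $C_1\eta$ of its nominal value, and
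$$z_{j+1}=\tilde g(z_j,\pi),\qquad\tilde g(z,0)=g(z),\qquad|\tilde g(z,\pi)-g(z)|\le C_1\eta,$$
for an absolute constant $C_1$.

If $\big||z_j|-1\big|\le2C_1\eta$, then for small $\eta_0$,
$$\big||z_{j+1}|-1\big|\le36C_1^2\eta^2+C_1\eta\le2C_1\eta.$$
By induction on $j$, every gear stays in the fixed neighborhood. With constants independent of $j$, we obtain

$$z_{j+1}=z_j^2\,(1+O(\eta)),\qquad\|D_z\tilde g(z_j,\pi)\|_{\rm op}\le2+C\eta. \tag{18}$$

*Step 3: reaching $x=0.2$ takes many iterations.* Suppose that $T$ exists. Let $\phi_j$ be the continuous argument of $z_j$ along the path, initially zero. By (18), $|\phi_{j+1}-2\phi_j|\le C\eta$. At time $T$ we have $\phi_0=\pi/2+O(\eta)$, so
$$\phi_d\ge2^d(\pi/2-C\eta)\ge2^d.$$

The reading $z_d$ stays near the unit circle and has bounded derivative with respect to $U$. So the path up to time $T$ has length at least $c_12^d$, with $c_1>0$ absolute. By (17), the first $K$ steps have length at most $\sqrt{0.6K\eta}$. Thus $U_0,\dots,U_K$ all precede time $T$ provided that

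$$K\eta\le c_1^24^d. \tag{19}$$

*Step 4: no earlier step is very short.* Fix an iterate $U_k$ before time $T$. Let $\xi$ be the derivative of the configuration with respect to $x$, holding the anchors, $a$ and all nondriving residuals fixed. By (18) and $\eta d\le1$,
$$\|\xi\|\le C\sum_{j\le d}(2+C\eta)^j\le C2^d.$$

By construction, $\xi_i\cdot u_j+u_i\cdot\xi_j=0$ on every loop and every nondriving edge. Every vertex other than $a$ has a loop, and $\xi_a=0$. Hence $\langle U_k,\xi\rangle=0$.

In the anchor basis, $\xi_b$ has first coordinate $1$. Its other coordinates are $-x/\sqrt{1/16-x^2}+O(\eta)$ and $O(\eta)$, both at most $2$ in absolute value. By (16) and $x\le0.2$,
$$a\cdot\xi_b\ge\eta-2P\ge0.2\eta.$$

Now consider $F_{Z_k}(\Delta U_k+t\xi;\ \Delta U_k+t\xi)$, which is minimal at $t=0$. Among its absolute value terms, only the two belonging to the driving edge depend on $t$. At $t=0$ their argument is
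$$\eta-(a+\Delta a)\cdot(b+\Delta b)+\Delta a\cdot\Delta b\ge0.4\eta-0.3\eta>0,$$
by (16) at $U_{k+1}$ and by (17). The function is therefore differentiable at $t=0$. Setting its derivative to zero gives
$$a\cdot\xi_b=\big\langle(\lambda I+\Lambda_u^2)\Delta U_k,\ \xi\big\rangle,$$
where $\Lambda_u$ is the block of $\Lambda$ acting on $U$. Since $\omega\le4m$, we conclude that

$$\|\Delta U_k\|\ge\frac{c\,\eta}{m2^d}. \tag{20}$$

*Step 5: choice of parameters.* Take
$$d=\min\big\{\lfloor m/C_0\rfloor,\ \max\{1,\lfloor\log_4K\rfloor\}\big\},\qquad\eta=\frac{c_24^d}{mK},$$
with $c_2$ a small absolute constant. Since $4^d\le4K$, both $\eta\le\eta_0/d$ and (19) hold. By (20), each of the first $K$ steps has norm at least $c2^d/(m^2K)$. Finally, $2^d\ge\min\{2^{cm},\sqrt K/2\}$ and $0<H_0\le Cm$. This proves (15). $\square$

Theorem 3 has three consequences.

First, let $K\to\infty$ at a fixed size. No uniform rate $o(1/K)$ is possible, and any constant that can replace $A$ in Theorem 1 is exponential in $m$.

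Second, take $m=n$ of order $\log(1/\varepsilon)$. Then RMF-MM can need $c\,\varepsilon^{-2}/\log^5(1/\varepsilon)$ iterations to reach an $\varepsilon$-stationary iterate.

Third, take $m=n$, a fixed $r\ge3$, masks with $\#W\le Cm$, and the value $\lambda=20/(m+n)$ used in [1]. Then $A=2^{O(m)}$. So (12) and (15) match, up to a polynomial in $m$ and the constant in the exponent.

## 7 CONCLUSION

We have shown that the length of RMF-MM, relative to $\sqrt{H_0}$, is bounded independently of the measured values and the initial point. At each fixed size, this improves the uniform iteration bound from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$, also for inexact subproblems. The gain appears only at high accuracy, $\varepsilon<1/A$, and Theorem 3 shows that an exponentially small crossover is inherent to the algorithm.

Some questions remain open. For general masks, the exponents of the lower and upper bounds are of order $m$ and $mr^2\log N$. Our lower bound also uses $r\ge3$ and a designed initial point, so it does not cover ranks one and two or the truncated SVD initialization.

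## REFERENCES

[1] Z. Lin, C. Xu, and H. Zha, "Robust matrix factorization by majorization minimization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 40, no. 1, 2018.

[2] C. Tomasi and T. Kanade, "Shape and motion from image streams under orthography: A factorization method," *Int. J. Comput. Vis.*, vol. 9, 1992.

[3] Q. Ke and T. Kanade, "Robust $L_1$ norm factorization in the presence of outliers and missing data by alternative convex programming," in *Proc. CVPR*, 2005.

[4] R. Cabral, F. De la Torre, J. P. Costeira, and A. Bernardino, "Unifying nuclear norm and bilinear factorization approaches for low-rank matrix decomposition," in *Proc. ICCV*, 2013.

[5] J. V. Burke, "Descent methods for composite nondifferentiable optimization problems," *Math. Program.*, vol. 33, 1985.

[6] Q. Yao and J. T. Kwok, "Scalable robust matrix factorization with nonconvex loss," in *Proc. NeurIPS*, 2018.

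[7] J. Bolte and E. Pauwels, "Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs," *Math. Oper. Res.*, vol. 41, 2016.

[8] E. Pauwels, "The value function approach to convergence analysis in composite optimization," *Oper. Res. Lett.*, vol. 44, 2016.

[9] T. Tao, R. Liu, and S. Pan, "An inexact LPA for DC composite optimization and application to matrix completions with outliers," arXiv:2303.16822.

[10] A. S. Lewis and T. Tian, "The complexity of first-order optimization methods from a metric perspective," arXiv:2305.03208.

[11] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," *Math. Program.*, vol. 202, 2023.

[12] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding, and D. Drusvyatskiy, "Low-rank matrix recovery with composite optimization: Good conditioning and rapid convergence," *Found. Comput. Math.*, vol. 21, 2021.

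[13] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333.

[14] C. Josz and W. Ouyang, "Computing Kurdyka–Łojasiewicz exponents via composition and symmetry," arXiv:2602.22553.

[15] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming," *SIAM J. Optim.*, vol. 21, 2011.

[16] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, vol. 178, 2019.

[17] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, vol. 127, 2021.

[18] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

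[20] M. Gürbüzbalaban and M. L. Overton, "On Nesterov's nonsmooth Chebyshev–Rosenbrock functions," *Nonlinear Anal.*, vol. 75, 2012.

[21] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," *Optim. Methods Softw.*, vol. 28, 2013.

[22] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, 2002.

[23] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[24] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[25] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge Univ. Press, 1999.
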